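# A MARČENKO–PASTUR CRITERION FOR RESCALED SAMPLE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask for which population correlation matrices $R$ the rescaled sample correlation matrix $R^{-1}\widehat R_n$ obeys the Marčenko–Pastur law in probability. The dimension $p$ and the sample size $n$ grow proportionally, and the data are generated from i.i.d. standardized components whose fourth moment is finite and larger than one. If all but $o(p)$ eigenvalues of $R$ exceed some fixed negative power of $n$, the law holds if and only if a trimmed version of $p^{-1}\mathrm{tr}[R^{-1}(R\circ R\circ R)]$ is $o(n)$. Without any eigenvalue restriction, the trimmed condition is necessary, the untrimmed condition is sufficient, and an example shows that the trimmed condition alone is not sufficient. We also show that every nonrandom limiting spectral distribution is a generalized Marčenko–Pastur law, determined by $R$ and the sample variances. As consequences, the standard law holds whenever $R^{-1}$ has nonpositive off-diagonal entries, however ill-conditioned $R$ is, whereas periodic squared-exponential correlations have a sharp transition at bandwidth $\pi^{-1}\sqrt{6\log n}$.

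*Key words and phrases:* Ill-conditioning, limiting spectral distribution, necessary and sufficient condition, operator scaling, rescaled sample correlation matrix.

## 1. Introduction

A natural way to check a proposed correlation matrix is to standardize the variables, whiten them with that matrix, and compare the resulting spectrum with that of white noise. Let $y_1,\ldots,y_n\in\mathbb R^p$ be observations with positive definite covariance matrix $\Sigma$ and correlation matrix $R=(r_{kl})$. Write

$$S_n=\frac1{n-1}\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^\top,\qquad \widehat R_n=[\mathrm{diag}(S_n)]^{-1/2}S_n[\mathrm{diag}(S_n)]^{-1/2}.$$

For Gaussian data, the law of the spectrum of $\Sigma^{-1}S_n$ does not depend on $\Sigma$. The rescaled sample correlation matrix $R^{-1}\widehat R_n$ has no such invariance. Standardization introduces errors of order $n^{-1/2}$, and $R^{-1}$ may magnify them. We ask which matrices $R$ magnify them enough to change the limiting spectral distribution (LSD).

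### 1.1. Existing literature

Jiang (2004) proved the Marčenko–Pastur (M–P) law for $\widehat R_n$ when $R=I$. El Karoui (2009) and Heiny (2022) treated $R$ of bounded norm by comparison with a sample covariance matrix, and Zhou and Yin (2026) studied diverging spikes. Dörnemann and Heiny (2022) and Li et al. (2024) found necessary and sufficient conditions for the M–P law and for the central limit theorem (CLT), respectively. Those conditions concern the distribution of the entries when $R=I$.

The matrix $R^{-1}\widehat R_n$ appears in the test of Kullback (1967). Its high-dimensional theory is due to Yin et al. (2022). Their Theorem 1 states the M–P law with no condition on $R$. Their CLT assumes, among other things, that

$$a_n=p^{-1}\mathrm{tr}[R^{-1}(R\circ R\circ R)] \tag{1.1}$$

has a limit $a_{\mathbf R}$, which enters the asymptotic mean. Here $\circ$ is the entrywise product. Chen, Zheng and Zou (2024) obtained the LSD of $\widehat R_nM$ when $\|R\|$, $\|M\|$ and $\|M^{-1}\|$ are bounded. For $M=R^{-1}$, this covers bounded condition numbers.

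Some condition on $R$ is needed. Example 2 below satisfies the stated hypotheses of Theorem 1 of Yin et al. (2022) and has a different LSD. We know of no earlier characterization of the admissible matrices $R$.

### 1.2. Our contributions

Our results hold under Assumptions 1–3 below, and convergence is in probability.

(I) For arbitrary $R$, we show that $R^{-1}\widehat R_n$ has a nonrandom LSD exactly when a matrix built from $R$ and the $p$ sample variances has one. The two limits are related by the M–P equation, although both matrices come from the same sample.

(II) We show that the quantity (1.1) already governs the LSD. The condition $a_n=o(n)$ always implies the M–P law. The same condition, after discarding $o(p)$ directions, is always necessary. It is necessary and sufficient when all but $o(p)$ eigenvalues of $R$ exceed $n^{-C}$ for some fixed $C$.

(III) We prove that $a_n\le3$ whenever $R^{-1}$ has nonpositive off-diagonal entries, and we locate the exact transition for periodic squared-exponential correlations.

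Section 2 describes the possible limits. Section 3 gives the criterion, Section 4 applies it to smooth stationary correlations, and Section 5 discusses its scope. The proofs follow in the Supplementary Material.

## 2. Limiting Spectral Distribution

We use the model of Yin et al. (2022). The nonrandom matrix $R$ may depend on $n$ in any way.

**Assumption 1.** *The observations are $y_i=\mu+[\mathrm{diag}(\Sigma)]^{1/2}R^{1/2}x_i$, where $R$ is positive definite and $x_i=(x_{1i},\ldots,x_{pi})^\top$.*

**Assumption 2.** *The $x_{ji}$ are independent copies of a fixed real variable $x$ with $\mathrm Ex=0$, $\mathrm Ex^2=1$ and $\mathrm Ex^4=\beta+3\in(1,\infty)$.*

**Assumption 3.** *$p/n\to\rho\in(0,\infty)$.*

The requirement $\mathrm Ex^4>1$ excludes only symmetric signs. It is used only to prove necessity of the criterion.

Let $F^M$ denote the empirical spectral distribution of a matrix $M$ with real eigenvalues, and let $\Rightarrow$ denote weak convergence. For a probability distribution $H$ on $[0,\infty)$, let $\Psi(H)$ be the generalized M–P law. If $s$ is its Stieltjes transform, then $\underline s(z)=-(1-\rho)/z+\rho s(z)$ is the unique solution in $\mathbb C^+$ of

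$$z=-\frac1{\underline s}+\rho\int\frac{t\,dH(t)}{1+t\underline s},\qquad z\in\mathbb C^+. \tag{2.1}$$

The standard M–P law is $F_\rho=\Psi(\delta_1)$, including its atom at zero when $\rho>1$.

Let $W$ be the sample covariance matrix of $x_1,\ldots,x_n$, and put

$$D=\mathrm{diag}(R^{1/2}WR^{1/2}),\qquad A=R^{-1/2}D^{-1/2}R^{1/2},\qquad T=A^\top A.$$

The diagonal entries $d_k$ of $D$ are the ratios of sample variances to population variances. The matrix $R^{-1}\widehat R_n$ is similar to $AWA^\top$. Define

$$F_n=F^{R^{-1}\widehat R_n}=F^{TW},\qquad H_n=F^T.$$

The probability that $D$ is singular tends to zero. On that event we set $A=I$ and $F_n=F^W$.

**Theorem 1.** *Under Assumptions 1–3, $F_n$ converges weakly in probability to a nonrandom probability distribution $F$ if and only if $H_n$ converges weakly in probability to a nonrandom probability distribution $H$. In that case $F=\Psi(H)$. In particular, $F_n\Rightarrow F_\rho$ in probability if and only if $H_n\Rightarrow\delta_1$ in probability.*

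## 3. Criterion for the Marčenko–Pastur Law

Theorem 1 gives a condition on a random matrix. To obtain one on $R$ alone, define the mutually adjoint positive maps

$$\begin{aligned}\Phi(Q)&=n^{-1}R^{-1/2}\big[R\circ R\circ(R^{1/2}QR^{1/2})\big]R^{-1/2},\\ \Phi^*(P)&=n^{-1}R^{1/2}\big[R\circ R\circ(R^{-1/2}PR^{-1/2})\big]R^{1/2},\end{aligned}$$

and the index

$$\kappa_n=\frac1p\min_{0\preceq P,Q\preceq I}\big\{\mathrm{tr}(I-P)+\mathrm{tr}(I-Q)+\mathrm{tr}[P\Phi(Q)]\big\}. \tag{3.1}$$

The objective is affine in each argument, so the minimum is attained at orthogonal projections. The choice $P=Q=I$ gives $\kappa_n\le a_n/n$. Thus $\kappa_n$ is a trimmed version of $a_n/n$, in which each discarded direction costs $1/p$.

**Assumption 4.** *There is a constant $C_0>0$ such that $F^R(n^{-C_0})\to0$.*

This holds, for example, if the condition number of $R$ is at most a fixed power of $n$. Our main result is as follows.

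**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $F_n\Rightarrow F_\rho$ in probability, then $\kappa_n\to0$.*

*(ii) Under Assumption 4, $F_n\Rightarrow F_\rho$ in probability if and only if $\kappa_n\to0$.*

*(iii) If $a_n=o(n)$, then $F_n\Rightarrow F_\rho$ in probability, whether or not Assumption 4 holds.*

*(iv) There are Gaussian populations for which $\kappa_n\to0$ but $F_n$ does not converge to $F_\rho$ in probability. Hence Assumption 4 cannot be deleted from (ii).*

The optimization in (3.1) can be replaced by a monotone iteration.

**Proposition 1.** *For $t>0$, start from $Q^{(0)}=I$ and set*

$$P^{(m)}=[I+t\Phi(Q^{(m)})]^{-1},\qquad Q^{(m+1)}=[I+t\Phi^*(P^{(m)})]^{-1}.$$

*The iterates converge to positive definite matrices $P_t,Q_t\preceq I$, and*

$$\gamma_n(t):=p^{-1}\mathrm{tr}(I-P_t)=p^{-1}\mathrm{tr}(I-Q_t)=tp^{-1}\mathrm{tr}[P_t\Phi(Q_t)]. \tag{3.2}$$

*Moreover, $\gamma_n(1)\le\kappa_n\le3\gamma_n(1)$.*

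**Remark 1.** With infinite weight on its last term, the minimum in (3.1) becomes the formula of Fortin and Reutenauer (2004) for noncommutative rank. The fixed-point equation is that of an operator-valued semicircular element (Helton, Rashidi Far and Speicher (2007)), which Hoffmann, Mai and Speicher (2023) used to compute this rank. Our use of it as a normalization follows the operator scaling idea of Gurvits (2004). The necessity proof is related in spirit to the lower noncommutative Khintchine inequalities of Pisier and Ricard (2017). An additional difficulty here is that the M–P law says only that $A$ is close to some orthogonal matrix.

The next two corollaries give conditions that can be checked directly.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that, after changing the signs of some variables, all off-diagonal entries of $R^{-1}$ are nonpositive. Then $a_n\le3$, and $F_n\Rightarrow F_\rho$ in probability.*

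**Corollary 2.** *Let Assumptions 1–3 hold. If $F^R(M/n)\to0$ for every $M>0$, then $F_n\Rightarrow F_\rho$ in probability. The converse holds if $\|R\|$ and $\|(R\circ R)^{-1}\|$ are bounded.*

**Example 1.** Corollary 1 covers all nonnegative equicorrelations. It also covers every $R$ for which the graph of $R^{-1}$ is a forest, since signs can then be chosen one edge at a time. In particular, the M–P law holds for $r_{kl}=\phi_n^{|k-l|}$ with $|\phi_n|<1$, however fast $|\phi_n|\to1$.

**Example 2.** Fix $\tau>0$ and let $3$ divide $p$. Let $R$ be block diagonal, with $3\times3$ blocks whose off-diagonal entries equal $-(1-\tau/n)/2$. Under Assumptions 1–3, $F_n\Rightarrow\Psi(H)\ne F_\rho$ in probability, where

$$H(dt)=\frac13\delta_1(dt)+\frac{|1-t^{-2}|}{3\omega}\exp\Big\{-\frac{(t-1)^2}{\omega t}\Big\}dt\quad(t>0),\qquad \omega=\frac{6+\beta}{16\tau}.$$

Here the LSD itself depends on the kurtosis.

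## 4. An Application

Consider a smooth stationary signal observed at $p$ equally spaced points on a circle, with squared-exponential correlation of bandwidth $\ell_n$:

$$r_{kl}=c_n^{-1}\sum_{m\in\mathbb Z}\exp\{-(k-l+mp)^2/\ell_n^2\}. \tag{4.1}$$

The constant $c_n$ makes $r_{kk}=1$.

**Theorem 3.** *Let Assumptions 1–3 hold, let $R$ be given by (4.1), and suppose that $\ell_n^2/\log n\to c\in(0,\infty)$. Then $F_n\Rightarrow F_\rho$ in probability if and only if $c\le6/\pi^2$.*

Beyond this threshold, comparison with the M–P law is not a valid check of a correctly specified correlation matrix. The threshold grows slowly: $\pi^{-1}\sqrt{6\log n}$ is about two grid spacings at $n=1000$.

The smallest eigenvalue of (4.1) is $n^{-c\pi^2/4+o(1)}$. The transition therefore occurs at eigenvalue scale $n^{-3/2}$. By contrast, the law already fails at scale $n^{-1}$ in Example 2, and it never fails in Example 1.

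## 5. Conclusion and Discussion

Under Assumptions 1–4, the single deterministic index $\kappa_n$ decides whether $R^{-1}\widehat R_n$ has the M–P limit. The criterion does not depend on the component distribution, although the limit may do so when the criterion fails. Theorem 2(iii) also confirms, in probability, the LSD stated by Yin et al. (2022) under the condition on $a_n$ that they impose for their CLT.

We have not treated almost sure convergence or fluctuations. When Assumption 4 fails, Theorem 1 remains an exact characterization, but our deterministic necessary condition and sufficient condition differ.

## Supplementary Material

### S1. Preliminaries

We write $s_1(M)\ge\cdots\ge s_p(M)$ for singular values, $\|M\|_F$ for the Frobenius norm, and $\|M\|_4^4=\sum_js_j(M)^4$. Constants $K$ do not depend on $n$. For $\eta\in(0,1)$, truncating and standardizing $x$ gives a bounded function $x'$ of $x$ with mean zero, variance one and $\mathrm E(x-x')^4\le\eta^4$. We apply it entrywise. Constants $K_\eta$ may also depend on $\eta$.

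**Lemma 1.** *We have $\mathrm E(d_k-1)^2\le K/n$ for all $k$, and $\|D-I\|\to0$ in probability.*

*Proof.* Let $u$ be the $k$th column of $R^{1/2}$, which is a unit vector. Then $d_k$ is the sample variance of $\zeta_i=u^\top x_i$. For a vector $z$ with i.i.d. centered coordinates, $\mathrm E(u^\top z)^4\le3\mathrm Ez_1^4$. This gives the first claim and $\mathrm E\bar\zeta^4\le K/n^2$.

Put $\zeta_i'=u^\top x_i'$ and write $\zeta_i^2-1=(\zeta_i'^2-1)+(\zeta_i^2-\zeta_i'^2)$. Both terms are centered. The first has fourth moment at most $K_\eta$, and the second has variance at most $K\eta^2$. Markov's inequality gives, for fixed $\varepsilon\in(0,1)$ and large $n$,

$$\mathrm P(|d_k-1|>\varepsilon)\le\frac{K_\eta}{n^2\varepsilon^4}+\frac{K\eta^2}{n\varepsilon^2}.$$

Sum over $k$, let $n\to\infty$, and then let $\eta\to0$. ∎

Let $E_e$ run through the orthonormal basis of symmetric matrices consisting of $E_{aa}=\mathbf e_a\mathbf e_a^\top$ and $E_{ab}=(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top)/\sqrt2$ for $a<b$. Define

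$$\xi_e=\sqrt n\,\mathrm{tr}[E_e(W-I)],\qquad \Delta_e=\mathrm{diag}(R^{1/2}E_eR^{1/2}),\qquad B_e=n^{-1/2}R^{-1/2}\Delta_eR^{1/2}.$$

Then

$$Z:=R^{-1/2}(D-I)R^{1/2}=\sum_e\xi_eB_e,$$

and $I+Z=A^{-2}$ when $D$ is invertible. Parseval's identity gives $\sum_e(\Delta_e)_{kk}(\Delta_e)_{ll}=r_{kl}^2$. Hence

$$\Phi(Q)=\sum_eB_eQB_e^\top,\qquad\Phi^*(P)=\sum_eB_e^\top PB_e. \tag{S.1}$$

Let $X=(x_1,\ldots,x_n)$. The variable $\xi_{aa}$ is a centered function of row $a$ of $X$. For $a<b$, the variable $\xi_{ab}$ depends on rows $a,b$ and has mean zero given either row. Thus the $\xi_e$ are uncorrelated. Their variances are $2n/(n-1)+\beta$ and $2n/(n-1)$, respectively. With $c_0=\min(2,2+\beta)>0$, any nonrandom matrices $C_e$ therefore satisfy

$$c_0\sum_e\|C_e\|_F^2\le\mathrm E\Big\|\sum_e\xi_eC_e\Big\|_F^2\le K\sum_e\|C_e\|_F^2. \tag{S.2}$$

### S2. Proof of Theorem 1

We use four published facts. Let $d_L$ be the Lévy distance.

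**(a)** If $T_n\succeq0$ are nonrandom and $F^{T_n}\Rightarrow H$, then $F^{T_nXX^\top/n}\Rightarrow\Psi(H)$ almost surely (Silverstein (1995)). The map $\Psi$ is free multiplicative convolution with $F_\rho$. It commutes with dilations and is weakly continuous (Bercovici and Voiculescu (1993)). It is injective, because (2.1) determines the Stieltjes transform of $H$ on an open set.

**(b)** For $m\ge p\ge2$, any $m$ real polynomials of degree at most $d$ in $p$ variables have at most $(50dm/p)^p$ sign patterns (Matoušek (2002, Theorem 6.2.1)).

**(c)** A product law $\pi$ on $\mathbb R^N$ and any law $\pi'$ can be coupled so that the expected number of unequal coordinates is at most $[N\,\mathrm{KL}(\pi'\|\pi)/2]^{1/2}$. This is Marton's inequality; see Boucheron, Lugosi and Massart (2013, Chapter 8).

**(d)** For $p\times n$ matrices $U,V$,
$$d_L^4(F^{UU^\top},F^{VV^\top})\le2p^{-2}(\|U\|_F^2+\|V\|_F^2)\|U-V\|_F^2$$
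(Bai and Silverstein (2010, Corollary A.42)).

The next lemma removes the dependence between $T$ and $W$. The reason it works is that $T$ has only $p$ free parameters, while $X$ has $pn$ entries.

**Lemma 2.** *For a fixed positive integer $M$, let $T_M=(T^{-1}+M^{-1}I)^{-1}$. Then $d_L(F^{T_MW},\Psi(F^{T_M}))\to0$ in probability.*

*Proof.* We have $T^{-1}=R^{-1/2}\Lambda R\Lambda R^{-1/2}$, where $\Lambda=D^{1/2}$, or $\Lambda=I$ if $D$ is singular. By Cramer's rule, each entry of $T_M$ is a ratio of polynomials of degree at most $2p$ in the $p$ diagonal entries of $\Lambda$. The denominator is positive, and the ratio lies in $[-M,M]$.

The integer matrix $J=(\lfloor p^2(T_M)_{kl}\rfloor)$ is therefore determined by the signs of $p^2(2Mp^2+1)$ polynomials of degree at most $2p$. By (b), it takes at most $\exp\{O(p\log p)\}$ values, uniformly in $R$. The matrix $\widetilde T=p^{-2}J+p^{-1}I$ satisfies

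$$T_M\preceq\widetilde T\preceq T_M+2p^{-1}I. \tag{S.3}$$

The law of $X$ given $J=j$ has relative entropy $-\log\mathrm P(J=j)$ with respect to the law of $X$. Apply (c) for each $j$ and average. By Jensen's inequality, we obtain a copy $\widetilde X$ of $X$, independent of $J$, that differs from $X$ in $O(\sqrt{p^3\log p})=o(pn)$ entries on average. The Cauchy–Schwarz inequality and $\mathrm Ex^4<\infty$ give $\mathrm E\|X-\widetilde X\|_F^2=o(pn)$.

Let $X_c$ be $X$ with its row means removed. Since $\|\widetilde T^{1/2}-T_M^{1/2}\|\le(2/p)^{1/2}$,

$$\mathrm E\big\|(n-1)^{-1/2}T_M^{1/2}X_c-n^{-1/2}\widetilde T^{1/2}\widetilde X\big\|_F^2=o(p).$$

By (d), $d_L(F^{T_MW},F^{\widetilde T\widetilde X\widetilde X^\top/n})\to0$ in probability.

Fact (a) and weak compactness imply

$$\sup_{0\preceq G\preceq(M+2)I}\mathrm E\,d_L\big(F^{G\widetilde X\widetilde X^\top/n},\Psi(F^G)\big)\to0.$$

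By independence we may take $G=\widetilde T$. Finally, (S.3) and uniform continuity of $\Psi$ on distributions supported in $[0,M+2]$ allow us to replace $\Psi(F^{\widetilde T})$ by $\Psi(F^{T_M})$. ∎

To prove the theorem, pass to a subsequence of any given subsequence along which the assumed convergence and Lemma 2, for every $M$, hold almost surely. Fix such an outcome. Put $F_{n,M}=F^{T_MW}$.

An eigenvalue $t$ of $T$ is $1+t/M$ times the corresponding eigenvalue of $T_M$. Monotonicity and the rank inequality, applied after conjugation by $W^{1/2}$, give

$$F_{n,M}\Big(\frac{y}{1+M^{-1/2}}\Big)-H_n((\sqrt M,\infty))\le F_n(y)\le F_{n,M}(y). \tag{S.4}$$

Consider a further subsequence on which $H_n\Rightarrow H$ on the compact space $[0,\infty]$. Then $F_{n,M}\Rightarrow\Psi(H^{(M)})$, where $H^{(M)}$ is the image of $H$ under $t\mapsto(t^{-1}+M^{-1})^{-1}$. Let $\alpha=H(\{\infty\})$.

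If $\alpha=0$, letting $M\to\infty$ in (S.4) yields $F_n\Rightarrow\Psi(H)$. This proves the "if" part.

If $\alpha>0$, the dilation of $\Psi(H^{(M)})$ by $1/M$ converges to $\Psi((1-\alpha)\delta_0+\alpha\delta_1)\ne\delta_0$. By (S.4), there is $b>0$ such that $\liminf_nF_n((bM,\infty))\ge b$ for all large $M$. Thus $F_n$ is not tight.

Consequently, if $F_n\Rightarrow F$, every limit point $H$ has $\alpha=0$ and $\Psi(H)=F$. Injectivity makes $H$ unique and nonrandom. ∎

### S3. Proof of Proposition 1

By (S.1), each half-step of the iteration reverses the semidefinite order. Since $Q^{(1)}\preceq Q^{(0)}$, the $Q^{(m)}$ decrease and the $P^{(m)}$ increase, all between $0$ and $I$. Their limits satisfy the fixed-point equations and are therefore invertible.

Set $C_e=\sqrt t\,P_t^{1/2}B_eQ_t^{1/2}$. The equations become

$$\sum_eC_eC_e^\top=I-P_t\preceq I,\qquad\sum_eC_e^\top C_e=I-Q_t\preceq I. \tag{S.5}$$

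Taking traces gives (3.2) and $\sum_e\|C_e\|_F^2=p\gamma_n(t)$. Inserting $P_1,Q_1$ in (3.1) gives $\kappa_n\le3\gamma_n(1)$.

For the other bound, take $t=1$ and projections $P,Q$ attaining (3.1). Let $P'$ and $Q'$ project onto $P_1^{-1/2}\mathrm{ran}(P)$ and $Q_1^{-1/2}\mathrm{ran}(Q)$. Then

$$P'C_eQ'=P'P_1^{1/2}(PB_eQ)Q_1^{1/2}Q',$$

so $\|P'C_eQ'\|_F\le\|PB_eQ\|_F$. By (S.5) and equality of the corresponding ranks,

$$\begin{aligned}p\gamma_n(1)&\le\sum_e\big\{\|(I-P')C_e\|_F^2+\|C_e(I-Q')\|_F^2+\|P'C_eQ'\|_F^2\big\}\\&\le\mathrm{tr}(I-P)+\mathrm{tr}(I-Q)+\mathrm{tr}[P\Phi(Q)]=p\kappa_n.\qquad∎\end{aligned}$$

### S4. Proof of Theorem 2

Put $\nu(N)=p^{-1}\sum_j\min\{s_j(N)^2,1\}$. Call a sequence of random matrices *negligible* if $\nu(N)\to0$ in probability. Equivalently, $N$ is the sum of a matrix of rank $o_P(p)$ and a matrix of norm $o_P(1)$. Sums and products of negligible matrices are negligible, as are their products with matrices of bounded norm. The condition $\|N\|_F^2=o_P(p)$ implies negligibility.

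A negligible matrix may have a few enormous singular values, so in general one cannot take its expectation. The normalization (S.5) removes this obstacle.

**Lemma 3.** *Let $C_e$ be nonrandom, with $\sum_eC_eC_e^\top\preceq I$ and $\sum_eC_e^\top C_e\preceq I$. Put $Y=\sum_e\xi_eC_e$. If $V$ is a random matrix with $\|V\|\le2$ and $Y-V$ is negligible, then $p^{-1}\mathrm E\|Y-V\|_F^2\to0$.*

*Proof. Step 1: truncation.* Define

$$\xi_e'=n^{-1/2}\sum_i(x_i'^\top E_ex_i'-\mathrm{tr}E_e),\qquad Y'=\sum_e\xi_e'C_e.$$

The argument preceding (S.2) shows that the differences $\xi_e-\xi_e'$ are centered and uncorrelated. The identity

$$W=n^{-1}XX^\top-[n(n-1)]^{-1}\sum_{i\ne j}x_ix_j^\top$$

bounds their variances by $K(\eta^2+n^{-1})$. Since $\sum_e\|C_e\|_F^2\le p$,

$$\mathrm E\|Y-Y'\|_F^2\le Kp(\eta^2+n^{-1}). \tag{S.6}$$

*Step 2: a fourth-moment bound.* For independent centered matrices $M_i$,

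$$\mathrm E\Big\|\sum_iM_i\Big\|_4^4\le\sum_i\mathrm E\|M_i\|_4^4+\Big\|\sum_i\mathrm EM_iM_i^\top\Big\|_F^2+2\Big\|\sum_i\mathrm EM_i^\top M_i\Big\|_F^2. \tag{S.7}$$

To see this, expand the trace. Only terms with paired indices survive, and the crossing pairing is bounded using $\mathrm{tr}[(M_iM_j^\top)^2]\le\mathrm{tr}(M_i^\top M_iM_j^\top M_j)$. This is the elementary fourth-moment form of the noncommutative Khintchine inequality (Lust-Piquard (1986)).

In particular, let $\zeta_a$ be independent centered scalars bounded by $b$. If nonrandom $N_a$ satisfy $\sum_aN_aN_a^\top\preceq hI$ and $\sum_aN_a^\top N_a\preceq hI$, then

$$\mathrm E\Big\|\sum_a\zeta_aN_a\Big\|_4^4\le4b^4h\sum_a\|N_a\|_F^2. \tag{S.8}$$

Now $Y'=n^{-1/2}\sum_iG_i$, where the $G_i$ are independent copies of

$$G=\sum_a(z_a^2-1)C_{aa}+\sqrt2\sum_{a<b}z_az_bC_{ab},$$

and the $z_a$ are independent copies of $x'$. The scalar coefficients are bounded, centered and uncorrelated. Hence $\mathrm EGG^\top$ and $\mathrm EG^\top G$ are at most $K_\eta I$. By (S.8), the first sum has $\mathrm E\|\cdot\|_4^4\le K_\eta p$.

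For the second sum, use the random partition device of Bourgain and Tzafriri (1987). With $C_{ba}=C_{ab}$ and a uniformly random subset $\mathcal S$ of $\{1,\ldots,p\}$,

$$\sum_{a<b}z_az_bC_{ab}=2\mathrm E_{\mathcal S}\sum_{a\in\mathcal S}z_aN_a,\qquad N_a=\sum_{b\notin\mathcal S}z_bC_{ab}.$$

The Cauchy–Schwarz inequality gives

$$\sum_{a\in\mathcal S}N_aN_a^\top\preceq\Big(\sum_{b\notin\mathcal S}z_b^2\Big)\sum_eC_eC_e^\top\preceq K_\eta pI,$$

and likewise for $\sum_aN_a^\top N_a$. Also $\mathrm E\sum_a\|N_a\|_F^2\le p$. Apply (S.8) conditionally on $\mathcal S$ and $(z_b)_{b\notin\mathcal S}$, and use Jensen's inequality. This gives $\mathrm E\|G\|_4^4\le K_\eta p^2$. By (S.7) and Assumption 3,

$$\mathrm E\|Y'\|_4^4\le K_\eta(p^2/n+p)\le K_\eta p. \tag{S.9}$$

*Step 3: conclusion.* Let $N=Y-V$ and $\nu=\nu(N)$, so that $\mathrm E\nu\to0$. Let $\Pi$ project onto the right singular vectors of $N$ with singular value above one. Then $\mathrm{tr}\,\Pi\le p\nu$ and $\|N(I-\Pi)\|_F^2\le p\nu$. Moreover,

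$$\|V\Pi\|_F^2\le4p\nu,\qquad\|Y'\Pi\|_F^2\le\|Y'\|_4^2(p\nu)^{1/2}.$$

Together with (S.6) and (S.9), these bounds give

$$p^{-1}\mathrm E\|N\|_F^2\le13\,\mathrm E\nu+K(\eta^2+n^{-1})+K_\eta(\mathrm E\nu)^{1/2}.$$

Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of (i).** By Theorem 1, $H_n\Rightarrow\delta_1$ in probability, so $T^{-1/2}-I$ is negligible. Write $A=O_1T^{1/2}$ with $O_1$ orthogonal. Then $A^{-1}-O_1^\top$ is negligible. Squaring shows that $I+Z-O$ is negligible, where $O=(O_1^\top)^2$ is orthogonal. We shall prove that

$$\delta:=\limsup_np^{-1}\mathrm E\|O-I\|_F^2=2\limsup_np^{-1}\mathrm E\,\mathrm{tr}(I-O)\in[0,4]$$

is zero.

Fix $t\in(0,1]$, and put

$$Y_t=\sqrt t\,P_t^{1/2}ZQ_t^{1/2},\qquad V_t=\sqrt t\,P_t^{1/2}(O-I)Q_t^{1/2}.$$

By (S.5) and Lemma 3, $\mathrm E\|Y_t-V_t\|_F^2=o(p)$. By (S.2), $\mathrm E\|Y_t\|_F^2\ge c_0p\gamma_n(t)$, while $\|V_t\|_F^2\le t\|O-I\|_F^2$. Therefore

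$$\limsup_n\gamma_n(t)\le t\delta/c_0. \tag{S.10}$$

Since $\mathrm EY_t=0$, we also have $\mathrm E\,\mathrm{tr}V_t=o(p)$. Now

$$\mathrm{tr}(I-O)=-t^{-1/2}\mathrm{tr}V_t+\mathrm{tr}\big[(I-O)(I-Q_t^{1/2}P_t^{1/2})\big].$$

The matrix

$$I-Q_t^{1/2}P_t^{1/2}=(I-Q_t^{1/2})+Q_t^{1/2}(I-P_t^{1/2})$$

has trace norm at most $2p\gamma_n(t)$, by (3.2). Since $\|I-O\|\le2$, it follows that

$$\delta\le8\limsup_n\gamma_n(t)\le8t\delta/c_0.$$

Taking $t<c_0/8$ forces $\delta=0$. Then (S.10) at $t=1$ and Proposition 1 give $\kappa_n\to0$. ∎

For the sufficiency claims, it is enough to prove that $A-I$ is negligible. In that case $T-I$ is negligible and Theorem 1 applies.

**Proof of (ii).** Necessity is (i). Suppose that $\kappa_n\to0$, and take projections $P,Q$ attaining (3.1). The rank of $Z-PZQ$ is at most $p\kappa_n$, and (S.1)–(S.2) give $\mathrm E\|PZQ\|_F^2\le Kp\kappa_n$. Hence $Z$ is negligible.

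Fix an integer $m>2C_0+1$, and let $q_m$ be the Taylor polynomial of degree $m$ of $(1+u)^{-1/2}-1$ at zero. When $D$ is invertible,

$$A-I=q_m(Z)+R^{-1/2}\mathcal ER^{1/2},\qquad\mathcal E=D^{-1/2}-I-q_m(D-I).$$

The first term is negligible because $q_m(0)=0$.

By Lemma 1 and Markov's inequality, only $o_P(p)$ indices have $|d_k-1|>n^{-1/4}$. Up to a matrix of rank $o_P(p)$, the diagonal matrix $\mathcal E$ therefore has norm $O(n^{-(m+1)/4})$. By Assumption 4, up to a matrix of rank $o(p)$, $R^{-1/2}$ has norm at most $n^{C_0/2}$. Finally, $\|R^{1/2}\|\le\sqrt p$. The product of these three bounds tends to zero, so the second term is negligible too. ∎

**Proof of (iii).** Put $V=2Z$. By (S.2), $\mathrm E\|V\|_F^2\le Kpa_n/n=o(p)$. By Lemma 1, we may work on the event $\|D-I\|<1/2$, where $V$ has spectral radius below one. Define

$$G=\sum_{j\ge0}(V^j)^\top V^j,\qquad\text{so that}\qquad G-I=V^\top GV.$$

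The binomial series gives $A-I=\sum_{j\ge1}b_j2^{-j}V^j$ with $|b_j|\le1$. By the Cauchy–Schwarz inequality,

$$(A-I)^\top(A-I)\preceq G-I. \tag{S.11}$$

Let $g_1\ge\cdots\ge g_p\ge1$ be the eigenvalues of $G$. Then $s_i(G^{1/2}V)^2=g_i-1$. The inequality $\prod_{i\le l}s_i(MN)\le\prod_{i\le l}s_i(M)s_i(N)$ of Horn (1950) yields

$$(1-g_l^{-1})^l\le\prod_{i\le l}(1-g_i^{-1})\le\prod_{i\le l}s_i(V)^2\le\big(\|V\|_F^2/l\big)^l.$$

For every fixed $\varepsilon\in(0,1)$, it follows that $g_{\lceil\varepsilon p\rceil}\to1$ in probability. By (S.11), $A-I$ is negligible. ∎

**Proof of (iv).** Take Gaussian data, and first fix a large $n$. Let $j=\lfloor(p-1)/4\rfloor$ and $\theta_k=\pi k/p$ for $1\le k\le p$. For $1\le m\le j$, let $\Pi_m$ project onto the plane spanned by

$$(\cos((2m-1)\theta_k))_k\quad\text{and}\quad(\sin((2m-1)\theta_k))_k.$$

These planes are mutually orthogonal, and each $\Pi_m$ has constant diagonal $2/p$. Put $\Pi=\sum_{m\le j}\Pi_m$. For $\varepsilon\in(0,1)$, let $R$ be the scalar multiple of

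$$\Pi_1+\varepsilon(\Pi-\Pi_1)+\varepsilon^{3/2}(I-\Pi)$$

with unit diagonal. As $\varepsilon\to0$, we have $R^{1/2}=\sqrt{p/2}\,\Pi_1+O(\varepsilon^{1/2})$.

*The index is small.* Up to $O(\varepsilon^{1/2})$, each $\Delta_e$ is multiplication by a linear combination of $1$, $\cos2\theta_k$ and $\sin2\theta_k$. Hence

$$(I-\Pi)\Delta_e(\Pi-\Pi_1-\Pi_j)=O(\varepsilon^{1/2}).$$

Take $P=I$ and $Q=I-\Pi_1-\Pi_j$. Decompose $\Delta_eQ$ into blocks along the three eigenspaces of $R$. Passing to $R^{-1/2}\Delta_eR^{1/2}Q$ multiplies the displayed block by $\varepsilon^{-1/4}$, and every other nonzero block by at most one. Since $\sum_e\|\Delta_e\|_F^2=p$,

$$\limsup_{\varepsilon\to0}\kappa_n\le4/p+1/n.$$

*The matrix $A$ has many large singular values.* As $\varepsilon\to0$, we have $D\to D_0=\mathrm{diag}(q(\theta_k))$, where $q(\theta)$ is the quadratic form of a $2\times2$ Wishart matrix at $(\cos\theta,\sin\theta)$. Almost surely, $q(\theta)=\alpha+\alpha'\cos(2\theta-\varphi)$ with $\alpha>\alpha'>0$. Thus $q$ has a simple complex zero.

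Suppose that $u,v\in\mathrm{ran}(\Pi)$ and $D_0^{-1/2}u=v$. Regard $u,v$ as trigonometric polynomials with odd frequencies at most $2j-1$. Then $u^2-qv^2$ is a trigonometric polynomial in $2\theta$ of degree at most $2j$, with $p>4j$ zeros in a period. It vanishes identically. Comparing the parities of the orders at a simple zero of $q$ forces $u=v=0$.

It follows that $(I-\Pi)D_0^{-1/2}(\Pi-\Pi_1)$ has rank $2j-2$. Since

$$(I-\Pi)A(\Pi-\Pi_1)=\varepsilon^{-1/4}(I-\Pi)D^{-1/2}(\Pi-\Pi_1),$$

we obtain $s_{2j-2}(A)\to\infty$ almost surely as $\varepsilon\to0$.

Choose $\varepsilon=\varepsilon_n$ so small that $\kappa_n\le4/p+2/n$ and $\mathrm P(s_{2j-2}(A)>n)\ge1-1/n$. Then $\kappa_n\to0$, but asymptotically at least half of the mass of $H_n$ escapes to infinity. Theorem 1 completes the proof. ∎

### S5. Proofs of Corollaries 1–2 and Example 2

**Corollary 1.** Sign changes leave $a_n$ unchanged. Write $R^{-1}=(r^{kl})$. On $[-1,1]$ we have $r^3-3r+2=(r-1)^2(r+2)\ge0$, with equality at $r=1$. Since $r^{kl}\le0$ for $k\ne l$,

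$$pa_n=\sum_{k,l}r^{kl}r_{kl}^3\le\sum_{k,l}r^{kl}(3r_{kl}-2)=3p-2\,\mathbf 1^\top R^{-1}\mathbf 1\le3p.$$

Apply Theorem 2(iii). ∎

**Corollary 2.** Let $P$ be the spectral projection of $R$ for $(M/n,\infty)$, and let $Q=I$. The matrix $R\circ R\circ R$ is positive semidefinite with trace $p$, so $\kappa_n\le F^R(M/n)+1/M$. Under the stated condition, $\kappa_n\to0$ and Assumption 4 holds with $C_0=1$. Theorem 2(ii) applies.

Conversely, suppose that $\|R\|\le K$ and $R\circ R\succeq bI$ with $b>0$. For projections attaining (3.1), put $U=R^{-1/2}PR^{-1/2}$ and $V=R^{1/2}QR^{1/2}$. The Schur product theorem gives

$$np\kappa_n\ge\mathrm{tr}[(U\circ V)(R\circ R)]\ge b\sum_kU_{kk}V_{kk}.$$

We have $V_{kk}\le1$ and $\sum_k(1-V_{kk})\le Kp\kappa_n$. Thus $V_{kk}\ge1/2$ outside at most $2Kp\kappa_n$ indices. Also, $U-R^{-1}$ has rank at most $p\kappa_n$. By interlacing, the principal submatrix of $U$ on the remaining indices has at least $p[F^R(M/n)-(1+2K)\kappa_n]$ eigenvalues of size at least $n/M$. Therefore

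$$F^R(M/n)\le(1+2K+2M/b)\kappa_n.$$

Apply Theorem 2(i). ∎

**Example 2.** Consider one block. Put $v=(1,1,1)^\top/\sqrt3$ and $\Pi=I_3-vv^\top$. For this block,

$$n^{-1/2}R^{-1/2}\to\tau^{-1/2}vv^\top,\qquad R^{1/2}\to\sqrt{3/2}\,\Pi.$$

By the ordinary CLT, $\sqrt n(d_k-1)_{k\le3}$ converges in distribution to a centered Gaussian vector $g$ with covariance

$$\tfrac92\,\Pi\circ\Pi+\tfrac94\beta(\Pi\circ\Pi)^2.$$

The matrix $\Pi\circ\Pi$ acts as $1/3$ on $v^\perp$, so $\Pi g$ has covariance $(6+\beta)\Pi/4$.

The block of $A$ consequently converges in distribution to $I_3+vw^\top$, where $w=-(8\tau)^{-1/2}\Pi g$. Here $w\perp v$, and $\|w\|^2$ is exponential with mean $\omega$. The squared singular values are $1,t,t^{-1}$, with $t+t^{-1}=2+\|w\|^2$. A change of variables shows that their mean empirical distribution is the stated $H$.

The blocks are i.i.d. for each $n$, so $H_n\Rightarrow H$ in probability. Theorem 1 and injectivity of $\Psi$ finish the proof. ∎

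### S6. Proof of Theorem 3

Index the Fourier modes by $\theta\in(2\pi/p)\mathbb Z$ modulo $2\pi$, and let $|\theta|$ be the distance to $2\pi\mathbb Z$. Since $c_n\to1$, Poisson summation shows that the eigenvalues of $R$ are

$$f(\theta)=c_n^{-1}\sqrt\pi\,\ell_n\sum_{m\in\mathbb Z}e^{-\ell_n^2(\theta+2\pi m)^2/4}=n^{-c|\theta|^2/4+o(1)},$$

uniformly in $\theta$. In particular, Assumption 4 holds. The eigenvalues of $R\circ R$ are

$$f_2(\theta)=p^{-1}\sum_\psi f(\psi)f(\theta-\psi)=n^{-c|\theta|^2/8+o(1)},$$

again uniformly. The upper bound uses $|\psi|^2+|\theta-\psi|^2\ge|\theta|^2/2$. For the lower bound, represent $\theta$ in $[-\pi,\pi]$ and restrict the sum to an arbitrarily short fixed arc around $\theta/2$.

The maps $\Phi$ and $\Phi^*$ preserve symmetric circulant matrices. If such matrices $P,Q$ have eigenvalues $P(\theta),Q(\psi)$, then

$$p^{-1}\mathrm{tr}[P\Phi(Q)]=p^{-2}\sum_{\theta,\psi}\sigma(\theta,\psi)P(\theta)Q(\psi), \tag{S.12}$$

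where

$$\sigma(\theta,\psi)=\frac{f(\psi)f_2(\theta-\psi)}{nf(\theta)}=n^{-1+\frac c4(|\theta|^2-|\psi|^2-|\theta-\psi|^2/2)+o(1)}.$$

The triangle and Cauchy–Schwarz inequalities give $|\theta|^2\le3(|\psi|^2+|\theta-\psi|^2/2)$. The limiting exponent is therefore at most $-1+c|\theta|^2/6$, with equality at $(\theta,\psi)=(\pi,\pi/3)$.

Suppose that $c\le6/\pi^2$. Take $Q=I$, and let $P$ project onto the modes with $|\theta|\le\pi-\varepsilon$. Then (S.12) tends to zero, so $\limsup_n\kappa_n\le\varepsilon/\pi$. As $\varepsilon$ is arbitrary, Theorem 2(ii) gives the M–P law.

Suppose that $c>6/\pi^2$. Then $\sigma\to\infty$ uniformly on the product of two fixed arcs around $\pi$ and $\pi/3$. The matrices $P_1,Q_1$ of Proposition 1 are circulant, because all the iterates are. If $\gamma_n(1)\to0$, then (3.2) shows that all but $o(p)$ eigenvalues of each are at least $1/2$. Equations (3.2) and (S.12) would then give $\gamma_n(1)\to\infty$, a contradiction. Hence $\kappa_n\not\to0$, and the M–P law fails by Theorem 2(i). ∎
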